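# Nonstationary nonzero-sum Markov games under a probability criterion: Markov equilibria beyond the absorption assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$-person discrete-time Markov games with denumerable states, finite action sets and time-dependent data. Each player maximizes the probability that his rewards up to the first visit to a target set reach a goal. Guo and Wen obtained a Markov Nash equilibrium when every multipolicy reaches the target almost surely. We require only that each player's *stake*, the gap between his best and worst remaining winning probabilities, tends to zero almost surely under every multipolicy. Under this condition a Markov Nash equilibrium exists, for real rewards of either sign. The condition is also necessary if existence is to survive every change of the decision protocol, with one extra player of vanishing stake allowed. If under every multipolicy almost surely at most one stake fails to vanish, Markov $\epsilon$-Nash equilibria exist for all $\epsilon>0$. A finite stationary two-person example shows that "one" cannot be replaced by "two".

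## 1. Introduction

The theory of stochastic games began with Shapley [16], and Fink [2] established equilibria for nonzero-sum discounted games. Discounting makes the payoff continuous in the play. Fudenberg and Levine [6] showed how such continuity allows passage from finite to infinite horizons. Maitra and Sudderth [10] obtained subgame-perfect equilibria on Borel state spaces under a related hypothesis.

Under a probability criterion, a player asks only whether his accumulated reward reaches a goal, and this payoff is in general discontinuous. Huang and Guo [8] treated the stationary nonzero-sum case, and recent work deals with zero-sum stopping games [18]. Closest to the present paper is the theorem of Guo and Wen [7, Theorem 2] for nonstationary games with nonnegative rational rewards. It gives a Nash equilibrium that depends only on time, state and remaining goals. Its hypothesis, which we call the *absorption assumption*, is that the target set is reached almost surely under every multipolicy.

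Other results dispense with absorption. Secchi and Sudderth [15] solved games in which each player wants to stay in a set. Yin [19] recently proved that $\epsilon$-equilibria exist for all bounded Borel payoffs, with countably many states and fixed finite action sets. Those equilibria use statistical monitoring and punishment, and in general they are neither exact nor Markov. On the negative side, there are recursive games without stationary $\epsilon$-equilibria [4, 5, 17].

We ask how far absorption can be relaxed while keeping Markov policies. Call a player *persistent* on a play if his stake does not tend to zero. The answer depends on how many players can be persistent together, with positive probability under some multipolicy.

1. **No persistent player.** An exact Markov Nash equilibrium exists (Theorem 2). This contains the existence theorem of [7] and covers games in which no multipolicy is absorbing. Among hypotheses that are preserved by the changes of protocol in Definition 3, it is the weakest one that guarantees a Nash equilibrium (Theorem 3).
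2. **At most one persistent player**, who may vary with the play. Markov $\epsilon$-Nash equilibria exist (Theorem 4), although exact equilibria may not.
3. **Two persistent players.** Even time-dependent Markov $\epsilon$-Nash equilibria can fail to exist in a finite, stationary, turn-based game (Example 2).

Theorems 2 and 4 are proved as error bounds that hold in every game of our model, simultaneously at all times, states and goals.

Section 2 introduces the model. Section 3 gives the assumptions and a comparison theorem. Sections 4 and 5 treat exact and approximate equilibria, and Section 6 contains the examples.

## 2. The game model

Let $I=\{1,\dots,N\}$. The model is
$$\{S_n,\ D,\ A_n^k(i),\ p_n(j\mid i,a),\ r_n^k(i,a,j)\}_{n\ge0},\tag{1}$$
with the following components.

- $S_n$ is the finite or countable state space at time $n$.
- $D\subseteq\bigcap_nS_n$ is the target set.
- $A_n^k(i)$ is the nonempty finite action set of player $k$, and $A_n(i):=\prod_kA_n^k(i)$.
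- $p_n(\cdot\mid i,a)$ is a probability on $S_{n+1}$.
- $r_n^k(i,a,j)\in\mathbb R$ is the reward of player $k$, and $r_n:=(r_n^k)_{k\in I}$.

Goals lie in a countable additive subgroup $\mathbb G$ of $\mathbb R^N$ containing $\mathbb Q^N$ and all reward vectors. Any prescribed real goal vector can be included in $\mathbb G$. Nothing after the first passage time $\tau_D$ into $D$ will matter, so we make the states of $D$ absorbing, with zero rewards.

A *position* is a triple $z=(n,i,\lambda)$ with $i\in S_n$ and $\lambda\in\mathbb G$. The set $\mathcal Z$ of positions is countable. Under the action profile $a$, the position moves to $(n+1,j,\lambda-r_n(i,a,j))$ with probability $p_n(j\mid i,a)$. A *history* is a sequence $(z_n,a_n,\dots,z_t)$, which may begin at any position.

**Definition 1.** A *policy* $\pi^k$ assigns to every history a distribution on the available actions of player $k$. It is *Markov* if it depends only on the last position. A *multipolicy* is a tuple $\pi=(\pi^k)_{k\in I}$, under which the players randomize independently. We write $[\pi^{-k},\sigma^k]$ when player $k$ switches to $\sigma^k$.

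Let $\mathbb P_z^\pi$ be the law of the play started at $z$. Let $Z_t=(t,X_t,\Lambda_t)$ and $H_t$ be the position and the history at time $t$. The probability criterion is
$$F^k(z,\pi):=\mathbb P_z^\pi(W^k),\qquad W^k:=\Big\{\limsup_{t\to\infty}\Lambda_t^k\le0\Big\}.$$
For nonnegative rewards, $W^k$ is the event $\sum_{t=n}^{\tau_D-1}r_t^k\ge\lambda^k$ used in [7]. Define the best-response value and the regret by
$$\hat F^k(z,\pi^{-k}):=\sup_{\sigma^k}F^k(z,[\pi^{-k},\sigma^k]),\qquad R^k(z,\pi):=\hat F^k(z,\pi^{-k})-F^k(z,\pi).$$
The supremum is over all history-dependent policies.

**Definition 2.** A multipolicy $\pi$ is an *$\epsilon$-Nash equilibrium at $z$* if $R^k(z,\pi)\le\epsilon$ for all $k$. For $\epsilon=0$ it is a *Nash equilibrium at $z$*.

Our arguments do not use the fact that action sets are independent of the goals. They therefore remain valid after some actions are deleted at some positions.

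## 3. Preliminaries

For a bounded function $u$ on $\mathcal Z$ and $z=(n,i,\lambda)$, let
$$T^au(z):=\sum_jp_n(j\mid i,a)\,u\big(n+1,j,\lambda-r_n(i,a,j)\big).$$
Extend this multilinearly to $T^\phi$ for profiles $\phi$ of mixed actions. Put
$$\overline F^k:=\sup_\pi F^k(\cdot,\pi),\qquad \underline F^k:=\inf_\pi F^k(\cdot,\pi),\qquad \omega^k:=\overline F^k-\underline F^k.$$
We call $\omega^k$ the *stake* of player $k$. He is *persistent* on a play if $\omega_\infty^k:=\limsup_t\omega^k(Z_t)>0$. Define
$$\rho^k(z):=\sup_\pi\mathbb E_z^\pi\,\omega_\infty^k,\qquad \rho^*(z):=\sup_\pi\mathbb E_z^\pi\Big[\min_k\sum_{l\ne k}\omega_\infty^l\Big].$$

**Assumption S0 at $z$.** Under every multipolicy started at $z$, almost surely no player is persistent. Equivalently, $\rho^k(z)=0$ for all $k$.

**Assumption S1 at $z$.** Under every multipolicy started at $z$, almost surely at most one player is persistent. Equivalently, $\rho^*(z)=0$.

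The following proposition checks these assumptions one player at a time.

**Proposition 1.** *Fix $k$ and $z$. Then*
$$\rho^k(z)\le\sup_\pi\mathbb P_z^\pi(\tau_D=\infty).\tag{2}$$
*Moreover, each of the following conditions implies $\rho^k(z)=0$.*

*(a) The rewards of player $k$ are all nonnegative or all nonpositive, and there are $\beta_n\ge0$ with $\sum_n\beta_n=\infty$ such that, for all $n$, $i\notin D$ and $a$,*
$$p_n(D\mid i,a)+\sum_jp_n(j\mid i,a)\min\{|r_n^k(i,a,j)|,1\}\ge\beta_n.$$

*(b) There are $\alpha>0$ and $\gamma<1$ such that $\sum_jp_n(j\mid i,a)e^{-\alpha r_n^k(i,a,j)}\le\gamma$ for all $n$, $i\notin D$ and $a$.*

*(c) $\sum_n\sup|r_n^k|<\infty$, and $\mathbb P_z^\pi(\tau_D=\infty,\ \Lambda_t^k\to0)=0$ for every $\pi$.*

*Proof.* The stake is zero when the state is in $D$, which gives (2). Now let $z=(n,i,\lambda)$ and fix $\pi$.

(a) Let $\theta$ be the first time at which the state is in $D$ or the accumulated absolute reward exceeds $|\lambda^k|$. Since the rewards have one sign, the stake is zero from time $\theta$ on. On every play,
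$$\sum_{n\le t<\theta}\big(\mathbb I_{\{X_{t+1}\in D\}}+\min\{|r_t^k|,1\}\big)\le|\lambda^k|+2.$$
Taking expectations gives $\sum_{t\ge n}\beta_t\,\mathbb P_z^\pi(\theta>t)<\infty$. Hence $\theta<\infty$ almost surely.

(b) The process $e^{\alpha\Lambda_t^k}$ is a nonnegative supermartingale. Losing requires it to exceed $1$ at some time, so the maximal inequality gives $\omega^k(Z_t)\le e^{\alpha\Lambda_t^k}\mathbb I_{\{X_t\notin D\}}$. The right side has expectation at most $\gamma^{t-n}e^{\alpha\lambda^k}$, which is summable in $t$. Hence it tends to zero almost surely.

(c) The sequence $\Lambda_t^k$ converges. Almost surely, either $\tau_D<\infty$ or the limit is nonzero. In the second case, eventually $|\Lambda_t^k|>\sum_{s\ge t}\sup|r_s^k|$, and then the stake is zero. ∎

**Remark 1.** By (2), the absorption assumption implies S0. Condition (a) weakens the condition $p_n(D\mid i,a)\ge\beta_n$ of [7, Proposition 1]. If every player satisfies one of (a)–(c), then S0 holds. If all players but one do, then S1 holds.

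**Lemma 1.** *(a) For every action profile $a$, we have $T^a\underline F^k\ge\underline F^k$, and $T^au\le u$ for $u\in\{\overline F^k,\omega^k,\rho^*\}$.*

*(b) If $\underline F^k\le u\le\overline F^k$, then under every $\mathbb P_z^\pi$,*
$$\limsup_t|u(Z_t)-\mathbb I_{W^k}|\le\omega_\infty^k\quad\text{almost surely.}$$

*Proof.* (a) Let $\xi$ be a bounded measurable function of the play that is unchanged when an initial segment is removed. Let $U(z)=\sup_\pi\mathbb E_z^\pi\xi$. Playing $a$ and then continuing almost optimally shows that $T^aU\le U$. Apply this to $\mathbb I_{W^k}$, to $-\mathbb I_{W^k}$ and to the variable defining $\rho^*$. Subtraction gives the claim for $\omega^k$.

(b) The conditional probability $\mathbb P_z^\pi(W^k\mid H_t)$ is the criterion of the continuation multipolicy at $Z_t$. It therefore differs from $u(Z_t)$ by at most $\omega^k(Z_t)$. By Lévy's zero-one law, it converges almost surely to $\mathbb I_{W^k}$. ∎

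We can now give a version of the comparison theorem of [7] with an error term in place of absorption.

**Theorem 1 (Comparison theorem).** *Let $\underline F^k\le u\le\overline F^k$, and let $\pi$ be a multipolicy. Write $z_h$ for the last position of a history $h$.*

*(a) If $u(z_h)\le T^{\pi(h)}u(z_h)$ for all $h$, then $u\le F^k(\cdot,\pi)+\rho^k$.*

*(b) If $u(z_h)\ge T^{\pi(h)}u(z_h)$ for all $h$, then $u\ge F^k(\cdot,\pi)-\rho^k$.*

*Proof.* In case (a), $u(Z_t)$ is a bounded submartingale under $\mathbb P_z^\pi$. Its limit $u_\infty$ satisfies $u(z)\le\mathbb E_z^\pi u_\infty$. Lemma 1(b) gives $u_\infty\le\mathbb I_{W^k}+\omega_\infty^k$, and the claim follows. Case (b) is symmetric. ∎

## 4. The existence of a Nash equilibrium

**Theorem 2.** *In every model (1), the following hold.*

*(a) There are functions $v^k$ with $\underline F^k\le v^k\le\overline F^k$ and a Markov multipolicy $\pi_*$ such that, for all $z$ and $k$,*
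$$v^k(z)=T^{\pi_*(z)}v^k(z)=\max_{a^k}T^{[\pi_*^{-k}(z),a^k]}v^k(z).\tag{3}$$

*(b) For all $z$ and $k$,*
$$R^k(z,\pi_*)\le2\rho^k(z)\le2\sup_\pi\mathbb P_z^\pi(\tau_D=\infty).$$

*(c) At every position where S0 holds, $\pi_*$ is a Nash equilibrium with payoffs $(v^k)_{k\in I}$.*

*Proof.* (a) We use the classical truncation method (compare [6]). Fix $m$. At positions with time at least $m$, put $v_m^k=\underline F^k$ and choose $\phi_m$ arbitrarily. Proceed backward in time. At an earlier position $z$, Nash's theorem [12] gives a mixed equilibrium $\phi_m(z)$ of the finite game $a\mapsto(T^av_m^k(z))_{k\in I}$. Let $(v_m^k(z))_k$ be its payoff vector. By Lemma 1(a) and induction, $\underline F^k\le v_m^k\le\overline F^k$.

Since $\mathcal Z$ is countable, a subsequence of $(v_m,\phi_m)$ converges pointwise to some $(v,\pi_*)$. At a fixed position, $(v_m,\phi_m)$ satisfies (3) for all large $m$. By dominated convergence, so does the limit.

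(b) The first equality in (3) and Theorem 1 give $|v^k-F^k(\cdot,\pi_*)|\le\rho^k$. For any policy $\sigma^k$, the second equality and Theorem 1(b) give
$$F^k(\cdot,[\pi_*^{-k},\sigma^k])\le v^k+\rho^k.$$
Combine these bounds and use (2).

(c) Put $\rho^k(z)=0$ in the same two bounds. ∎

A particular game may have an equilibrium without satisfying S0. However, neither absorption nor S0 refers to who controls the actions. We now show that S0 cannot be weakened by a hypothesis with this feature, in the following precise sense.

**Definition 3.** An *extension* of (1) is a model of the same type with players $\{0\}\cup I$, state spaces $S_n\times M$, target $D\times M$ and arbitrary finite action sets. Here $M$ is a countable memory set with a distinguished element $m_0$. When the players choose $b$ at time $n$ in a state $(i,m)$ with $i\notin D$, the transition has three steps.

1. A pair $(a,m')\in A_n(i)\times M$ is drawn from a law depending on $(n,i,m,b)$. The value $m'$ records $a$.
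2. Player $0$ receives a reward in $\{0,1\}$, also recorded in $m'$. Whatever $(i,m,b)$ is, this reward equals $1$ with probability at most $2^{-n}$.
3. The state $j$ is drawn from $p_n(\cdot\mid i,a)$. Each $k\in I$ receives $r_n^k(i,a,j)$, and the new state is $(j,m')$.

The extension *started at* $z_0=(0,i,\lambda)$ begins in $(i,m_0)$, with goals $\lambda$ for the original players and goal $1$ for player $0$.

Thus an extension keeps the controlled system and its rewards, and changes the protocol by which the actions are selected.

**Theorem 3.** *For a position $z_0$ at time $0$, the following are equivalent.*

*(a) Assumption S0 holds at $z_0$.*

*(b) Every extension started at $z_0$ has a Markov Nash equilibrium.*

*(c) Every extension started at $z_0$ has a Nash equilibrium.*

*Proof.* (a)⇒(b). Take any position and multipolicy of an extension. Generate all draws of the players and of the protocol from independent uniform variables. Given these variables, the action $a$ is a deterministic function of the history of the original system. The law of that system is therefore a mixture of laws of deterministic multipolicies of (1).

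It follows that the stake of $k\in I$ in the extension is at most $\omega^k(Z_t)$, and that $\omega^k(Z_t)\to0$ almost surely from $z_0$. The stake of player $0$ at time $t$ is at most $2^{1-t}$. Hence the extension satisfies S0, and Theorem 2 applies.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $\mathbb P(\omega_\infty^k>0)>0$, where $\mathbb P=\mathbb P_{z_0}^\sigma$ for some multipolicy $\sigma$. We construct an extension with no equilibrium.

*Step 1: a lasting margin.* For histories of positive probability, put
$$f(h)=\mathbb P(W^k\mid h),\qquad g^+(h)=\overline F^k(z_h)-f(h),\qquad g^-(h)=f(h)-\underline F^k(z_h).$$
By Lemma 1(a) and martingale convergence, both $g^\pm(H_t)$ converge almost surely. Their sum is $\omega^k(Z_t)$. We can therefore fix a sign $\pm$, a number $c>0$ and a time $s$ such that
$$B:=\{g^\pm(H_t)>c\text{ for all }t\ge s\}$$
has positive probability. Let $\mu(h)=\mathbb P(B\mid h)$. Call a history *active* if its time is at least $s$ and $\mu(h)>0$.

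At an active history, $g^\pm(h)>c$. So the state is outside $D$, and some multipolicy changes the winning probability of player $k$ by more than $c$ in the chosen direction. For any $d\in[0,c]$, a lottery between that multipolicy and the continuation of $\sigma$ gives him exactly $f(h)\pm d$. To *close with margin $d$* means to draw this lottery and follow the selected multipolicy forever.

*Step 2: the protocol.* The memory stores the history of the system and the results of the protocol's lotteries. Until closing, the protocol draws actions from $\sigma$. Players have choices only before closing and at active histories. At such a history $h$, with time $t$, the rule is as follows.

- *Sign $+$.* Player $k$ alone chooses to stop or continue. If he stops, the protocol closes with margin $c\mu(h)(1-2^{-t})$.
- *Sign $-$.* Players $0$ and $k$ simultaneously choose to stop or continue. If both stop, the protocol closes with margin $0$. If exactly one stops, there is a *mismatch*. The protocol then closes with margin $c\mu(h)$, and independently pays player $0$ with probability $2^{-t}\mu(h)$.

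Player $0$ is never paid otherwise.

Let $\theta$ be the closing time. We may generate a complete $\sigma$-play in advance, independently of the players' randomization, and reveal it step by step until $\theta$. Decisions at time $t$ depend on it only through $H_t$. Hence, for an event $C$ determined by $H_t$ and the decisions up to time $t$,
$$\mathbb E[\mu(H_t)\mathbb I_C]=\mathbb P(B\cap C).$$
The same identity holds for $f$ and the event that the $\sigma$-play lies in $W^k$. Let $\tilde{\mathbb P}$ denote conditioning on $B$. This changes only the law of the observed process $(H_t)$, which no player controls.

With sign $+$, the payoff of player $k$ is therefore
$$f(z_0)+c\,\mathbb P(B)\,\tilde{\mathbb E}\big[(1-2^{-\theta})\mathbb I_{\{\theta<\infty\}}\big].$$
Stopping late approaches the supremum $f(z_0)+c\,\mathbb P(B)$, but no policy attains it. So there is no equilibrium.

With sign $-$, the payoffs of players $k$ and $0$ are, respectively,
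$$f(z_0)-c\,\mathbb P(B)\,\tilde{\mathbb P}(\text{mismatch}),\qquad \mathbb P(B)\,\tilde{\mathbb E}\big[2^{-\theta}\mathbb I_{\{\text{mismatch}\}}\big].$$
This is a variant, with one impatient player, of the "hide or run" game that goes back to Everett [1].

*Step 3: no equilibrium with sign $-$.* Suppose there is one. Call $h$ *reached* if, with positive $\tilde{\mathbb P}$-probability, the players make a choice at $h$. Reached histories exist at time $s$, and play from a reached history is again an equilibrium.

Let $e(h)$ be the conditional $\tilde{\mathbb P}$-probability of no mismatch from $h$. At a reached history, $e(h)>0$. Indeed, player $k$ could stop at each time $t$ with probability $2^{-t-1}$. He would then match the planned stopping time of player $0$, finite or infinite, with positive probability.

Let $x$ and $y$ be the stopping probabilities of players $0$ and $k$ at a reached $h$. If $y=1$, optimality for player $0$ forces $x=0$. If $y=0$, it forces $x=1$. Both cases give $e(h)=0$, so $0<y<1$. Player $k$ is thus indifferent between his two actions:
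$$e(h)=x=(1-x)\bar e,$$
where $\bar e$ is the conditional mean of $e$ over the successors of $h$. Hence $0<x<1$, and some reached successor $h'$ has $e(h')\ge e(h)/(1-e(h))$. This means
$$\frac1{e(h')}\le\frac1{e(h)}-1.$$
Repeating the step contradicts $1/e\ge1$. ∎

## 5. The existence of $\epsilon$-Nash equilibria

We first treat one player with no assumption on his stake. Results of this kind are known for countable Markov decision processes [11]. The second step below is Ornstein's method [13], in the form used for tail objectives in [9]. We include a proof for completeness.

**Lemma 2.** *Let $\pi^{-k}$ be Markov and $\epsilon\in(0,1]$. There is a deterministic Markov policy $f$ with $F^k(z,[\pi^{-k},f])\ge\hat F^k(z,\pi^{-k})-\epsilon$ for all $z$.*

*Proof.* We suppress $\pi^{-k}$ and the index $k$.

*Step 1: one initial position.* Fix $z$ and $\delta>0$, and take a policy that is $\delta/2$-optimal at $z$. On $W$ we have $\max\{\Lambda_t,0\}\to0$. By Egorov's theorem, there are $\eta_t\in[0,\infty]$ with $\eta_t\to0$ such that the event
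$$W':=\{\Lambda_t\le\eta_t\text{ for all }t\}\subseteq W$$
has probability at least $\hat F(z)-\delta$ under this policy.

Let $w(z')$ be the supremum probability of obeying these bounds from $z'=(t,i,\lambda)$ onward. Then
$$w(z')\le\mathbb I_{\{\lambda\le\eta_t\}}\max_aT^aw(z').$$
Choose a maximizing action at every position. By iteration, the resulting deterministic Markov policy obeys the bounds up to any finite time with probability at least $w(z)$. It therefore gives $W'$ probability at least $w(z)\ge\hat F(z)-\delta$.

*Step 2: all positions.* Enumerate $\mathcal Z$ as $z_1,z_2,\dots$, and put $\delta_m=2^{-m-1}\epsilon$. We delete actions in stages. Let $V_m$ be the value after stage $m$, with $V_0=\hat F$.

At stage $m$, Step 1 gives a deterministic Markov policy $f_m$, using only surviving actions, with $F(z_m,f_m)\ge V_{m-1}(z_m)-\delta_m^2$. Put
$$G_m:=\{z:F(z,f_m)\ge V_{m-1}(z)-\delta_m\}.$$
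On $G_m$, delete every action except that of $f_m$. Any earlier policy can switch to $f_m$ on first entering $G_m$, so $V_m\ge V_{m-1}-\delta_m$.

Under $f_m$, the process $V_{m-1}(Z_t)-F(Z_t,f_m)$ is a nonnegative supermartingale. The play from $z_m$ therefore leaves $G_m$ with probability at most $\delta_m$.

Since $z_m\in G_m$, exactly one action survives all stages at each position. These actions define a policy $f$ that agrees with $f_m$ on $G_m$. Hence
$$F(z_m,f)\ge F(z_m,f_m)-\delta_m\ge V_0(z_m)-\sum_{j\le m}\delta_j-\delta_m^2\ge V_0(z_m)-\epsilon.\qquad∎$$

**Theorem 4.** *In every model (1) and for every $\epsilon\in(0,1]$, there is a Markov multipolicy $\pi_*$ such that*
$$R^k(z,\pi_*)\le\epsilon+64\,\epsilon^{-2}\rho^*(z)\qquad\text{for all }z\text{ and }k.$$
*In particular, $\pi_*$ is an $\epsilon$-Nash equilibrium at every position where S1 holds.*

*Proof.* Put $\delta=\epsilon/4$ and $\omega^{-k}=\sum_{l\ne k}\omega^l$. By Lemma 1(a) and the maximal inequality, for every $\pi$ and $\alpha>0$,
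$$\mathbb P_z^\pi\big(\omega^{-k}(Z_t)>\alpha\text{ for some }t\big)\le\omega^{-k}(z)/\alpha.\tag{4}$$

*Step 1: a restricted game.* Define
$$L^k:=\{z:\omega^k(z)\le\delta\},\qquad K^k:=\{z:\omega^{-k}(z)\le\delta^2\}.$$
Fix a deterministic Markov multipolicy $d$. By Lemma 2, choose a deterministic Markov $f^k$ that is $\delta$-optimal against $d^{-k}$ at every position. Let $g^k$ equal $d^k$ on $L^k$ and $f^k$ elsewhere.

The policies $f^k$ and $g^k$ agree until the play enters $L^k$. From there, any two continuations differ in value by at most $\delta$. Thus $g^k$ is $2\delta$-optimal against $d^{-k}$ everywhere.

Let $\Gamma'$ be the game in which each player $k$ must follow $g^k$ on $L^k\cup K^k$ and is free elsewhere.

*Step 2: stakes in $\Gamma'$.* Since $K^k\subseteq L^l$ for $l\ne k$, no player has a choice on $K^k$. Any two multipolicies of $\Gamma'$ therefore agree as long as the play stays in $K^k$. By (4), every stake in $\Gamma'$ at $z$ is at most $\delta^{-2}\min_k\omega^{-k}(z)$.

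Theorem 2, applied to $\Gamma'$, now gives a Markov multipolicy $\pi_*$ whose regrets in $\Gamma'$ are at most
$$\gamma(z):=2\delta^{-2}\rho^*(z).$$

*Step 3: positions where a player is restricted.* We claim that, in the original game,
$$R^k(z,\pi_*)\le4\delta+\gamma(z)\qquad\text{for }z\in L^k\cup K^k.\tag{5}$$
On $L^k$ this holds because the regret is at most the stake.

Let $z\in K^k$. The opponents' policies $\pi_*^{-k}$ agree with $d^{-k}$ until $\omega^{-k}$ exceeds $\delta$. By (4), this happens with probability at most $\delta$, whatever player $k$ does. So for every unrestricted policy $\sigma^k$,
$$\big|F^k(z,[\pi_*^{-k},\sigma^k])-F^k(z,[d^{-k},\sigma^k])\big|\le\delta.$$
Since $g^k$ is allowed in $\Gamma'$,
$$F^k(z,\pi_*)+\gamma(z)\ge F^k(z,[\pi_*^{-k},g^k])\ge\hat F^k(z,d^{-k})-3\delta\ge\hat F^k(z,\pi_*^{-k})-4\delta.$$
This proves (5).

*Step 4: arbitrary positions.* Fix $z$ and a policy $\sigma^k$. Let $\theta$ be the first entrance time into $L^k\cup K^k$. Let $\tilde\sigma^k$ follow $\sigma^k$ before $\theta$ and $\pi_*^k$ from $\theta$ on. This policy is allowed in $\Gamma'$, so it gains at most $\gamma(z)$ over $\pi_*^k$.

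By (5), the gain of $\sigma^k$ over $\tilde\sigma^k$ is at most
$$4\delta+\mathbb E\big[\gamma(Z_\theta)\mathbb I_{\{\theta<\infty\}}\big]\le4\delta+\gamma(z).$$
The last inequality holds because $\gamma(Z_t)$ is a nonnegative supermartingale, by Lemma 1(a). Hence $R^k(z,\pi_*)\le4\delta+2\gamma(z)$, which is the stated bound. ∎

## 6. Examples

**Example 1 (A market that may never collapse).** Consider $N$ insurers. The state is a market regime, $D$ represents collapse, and $r_n^k$ is premium income minus claims. Suppose that $p_n(D\mid i,a)\le2^{-n-2}$ outside $D$. From any state outside $D$, every multipolicy then avoids $D$ forever with probability at least $1/2$. The absorption assumption fails.

Suppose that outside $D$, whatever the actions, each insurer earns at least $1$ with probability at least $3/4$ and never loses more than $1$ in a period. Proposition 1(b) holds with $e^\alpha=\sqrt3$ and $\gamma=\sqrt3/2$. By Theorem 2, one Markov multipolicy is a Nash equilibrium at all positions.

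If one insurer has completely arbitrary rewards, Theorem 4 still gives Markov $\epsilon$-Nash equilibria. The $\epsilon$ cannot be removed. For instance, an insurer with goal $1$ may have to choose the date $n$ of a single lottery that pays $1$ with probability $1-2^{-n}$.

**Example 2 (Two persistent players).** This game is finite, stationary and turn-based. It belongs to the model of [7] but violates the absorption assumption. The goals are $(1,1)$, and play starts in an idle state $o$.

- From $o$, the state moves to $m_1$ or $m_2$, each with probability $1/2$.
- In $m_k$, player $k$ *waits* or *concedes*. Waiting leads to $o$. Conceding leads to the ending $O_k$ with probability $1/8$, to $e_k$ with probability $1/8$, to $e_{3-k}$ with probability $1/4$, and to $o$ otherwise.
- In $e_k$, player $k$ *accepts* or *refuses* an offer. Accepting leads to the ending $Q_k$. After a refusal, the state moves as from $o$.

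The endings carry the following scores.

| Ending | $O_1$ | $O_2$ | $Q_1$ | $Q_2$ | none |
|---|---|---|---|---|---|
| Scores | $(1,3)$ | $(3,1)$ | $(2,10)$ | $(10,2)$ | $(0,0)$ |

An ending is a random move to one of four payment states, which pay the vectors of $\{0,1\}^2$ and lead to $D$. A player with score $c$ is paid $1$ with probability $c/10$. All other rewards are zero. Thus $10F^k$ is the expected score.

**Proposition 2.** *There is $\epsilon_0>0$ such that Example 2 has no Markov $\epsilon_0$-Nash equilibrium at its initial position.*

*Proof.* Round $n\ge0$ consists of the times $2n+1$ and $2n+2$. A Markov pair is given by the probabilities $x_n,y_n$ that players 1 and 2 concede, and the probabilities $\xi_n,\eta_n$ that they accept. In round $n$, the endings $O_1,O_2,Q_1,Q_2$ have conditional probabilities
$$\frac{x_n}{16},\qquad\frac{y_n}{16},\qquad\frac{(x_n+2y_n)\xi_n}{16},\qquad\frac{(2x_n+y_n)\eta_n}{16}.\tag{6}$$
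Their sum is at most $(x_n+y_n)/4\le1/2$. Let $s_n$ be the probability of reaching round $n$, and let $s_\infty=\lim s_n$.

Call the larger of the two regrets, measured in scores, the *error* of the pair. Suppose that pairs with arbitrarily small error $\epsilon$ exist.

*Step 1: basic estimates.* Let $b_n^k$ be the best-response score from the start of round $n$. Always conceding ends the game almost surely, so $b_n^k\ge1$. With $b=b_{n+1}^1$, the optimality equation (see [14]) is
$$b_n^1=b+\max_{x,\xi\in[0,1]}\frac{x(1-b)+y_n(3-b)+(x+2y_n)\xi(2-b)+(2x+y_n)\eta_n(10-b)}{16}.$$
Let $\ell_n^1\ge0$ be the amount by which $(x_n,\xi_n)$ falls short of this maximum. Define $\ell_n^2$ symmetrically. By telescoping, the regret of player $k$ equals $\sum_ns_n\ell_n^k+\lim_ns_nb_n^k$. Therefore
$$\sum_ns_n\ell_n^k\le\epsilon,\qquad s_\infty\le\epsilon.\tag{7}$$
The same identity shows that the pair restarted at round $n$ has error at most $\epsilon/s_n$.

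Call round $n$ *high for $k$* if $b_{n+1}^k>5/2$. Write $P_n(\cdot)$ for the unconditional probability of an ending in round $n$. If round $n$ is high for player 1, comparing $(x_n,\xi_n)$ with $(x_n,0)$ and with $(0,0)$ gives
$$P_n(Q_1)\le2s_n\ell_n^1,\qquad \tfrac32P_n(O_1)\le s_n\ell_n^1+\tfrac{15}2P_n(Q_2).\tag{8}$$

Player 1 can also wait and refuse for arbitrarily many rounds, and then concede forever. This gives $b_{n+1}^1\ge3-2\exp(-\sum_{m>n}y_m/16)$. Since $16\ln4<23$,
$$\text{round }n\text{ is not high for player 1}\ \Longrightarrow\ \sum_{m>n}y_m\le23.\tag{9}$$
The symmetric statements hold for player 2.

*Step 2: one player concedes only a bounded amount.* By (7) and (8), the probability of ending in a round that is high for both players is at most $26\epsilon$.

Take $\epsilon<1/52$, and let $m$ be the first index with $s_m\le1/2$. Then $s_m>1/4$, and some round $n<m$ is not high for one of the players. By symmetry, let this be player 1. Restart at round $n+1$ and use (9). We obtain pairs of arbitrarily small error with $\sum_ny_n\le23$.

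*Step 3: that player almost never concedes.* Fix an integer $J\ge1$, and take such a pair with error at most $4^{-J}/J$. For $0\le j<J$, let $n_j$ be the first index with $s_{n_j}\le4^{-j}$. Then $s_{n_j}>4^{-j}/2$. For each $n$, summing a geometric series gives $\sum_{j:n_j\le n}s_n/s_{n_j}\le3$. Hence some $j$ satisfies
$$\sum_{n\ge n_j}\frac{s_n}{s_{n_j}}\,y_n\le\frac{69}J.$$
The pair restarted at $n_j$ has error at most $1/J$. Letting $J\to\infty$, we obtain a sequence of pairs along which
$$\epsilon\to0,\qquad\sum_ny_n\le23,\qquad\sum_ns_ny_n\to0.\tag{10}$$

*Step 4: the limiting outcome.* If round $n$ is not high for player 2, then $\sum_{m>n}(x_m+y_m)\le46$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, this gives $s_\infty\ge e^{-23}s_n/2$. By (7), the first such round is reached with probability $o(1)$. Together with (8) for player 2, this shows that $\mathbb P(Q_2)\to0$. Also $\mathbb P(O_2)\to0$, by (10).

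Put $E=\sum_ns_nx_n/16$ and $E_1=\sum_ns_nx_n\xi_n/16\le E$. Then $\mathbb P(O_1)=E$, $\mathbb P(Q_1)=E_1+o(1)$ and $E+E_1\to1$. The expected score of player 1 is thus $1+E_1+o(1)$.

By always conceding and accepting, player 1 ends the game almost surely, with $\mathbb P(O_1)\le\mathbb P(Q_1)$. Every ending other than $O_1$ gives him at least $2$, so he secures $3/2$. It follows that both $E$ and $E_1$ tend to $1/2$. Consequently
$$\sum_ns_nx_n(1-\xi_n)\to0,\tag{11}$$
and the expected score of player 2 tends to $13/2$.

*Step 5: a profitable deviation.* Let player 2 replace $y_n$ by $\max\{x_n,y_n\}$ and keep $\eta_n$. The new survival probabilities satisfy $s_n'\le s_n$. Put $E'=\sum_ns_n'x_n/16$. By (6), (10) and (11),
$$\mathbb P'(O_1)=E',\qquad\mathbb P'(O_2)=E'+o(1),\qquad\mathbb P'(Q_1)=3E'+o(1).$$
Moreover, $\mathbb P'(Q_2)\le\frac32\mathbb P(Q_2)\to0$ and $s_\infty'\to0$. Thus $E'\to1/5$, and the expected score of player 2 tends to
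$$\frac{3+1+30}5=\frac{34}5>\frac{13}2.$$
This contradicts $\epsilon\to0$. ∎

**Remark 2.** Precede Example 2 by a state that leads to $o$ with probability $q$ and to $D$ otherwise. At the new initial position, $\rho^1,\rho^2\le q$, while every Markov multipolicy leaves some player a regret of at least $q\epsilon_0$. The linear order of the bound in Theorem 2(b) is therefore optimal. We do not claim that the constant $2$ is.

## References

[1] H. Everett, Recursive games, in *Contributions to the Theory of Games III*, Princeton University Press, 1957, 47–78.

[2] A. M. Fink, Equilibrium in a stochastic $n$-person game, *J. Sci. Hiroshima Univ. Ser. A-I* 28 (1964), 89–93.

[3] J. Flesch, E. Solan, Stochastic games with general payoff functions, arXiv:2208.12096. (Poses the question answered in [19].)

[4] J. Flesch, F. Thuijsman, O. J. Vrieze, Recursive repeated games with absorbing states, *Math. Oper. Res.* 21 (1996), 1016–1022.

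[5] J. Flesch, F. Thuijsman, O. J. Vrieze, Cyclic Markov equilibria in stochastic games, *Internat. J. Game Theory* 26 (1997), 303–314.

[6] D. Fudenberg, D. Levine, Subgame-perfect equilibria of finite- and infinite-horizon games, *J. Econom. Theory* 31 (1983), 251–268.

[7] X. Guo, X. Wen, Nonstationary nonzero-sum Markov games under a probability criterion, arXiv:2505.10126.

[8] X. Huang, X. Guo, Nonzero-sum stochastic games with probability criteria, *Dyn. Games Appl.* 10 (2020), 509–527.

[9] S. Kiefer, R. Mayr, M. Shirmohammadi, P. Totzke, Transience in countable MDPs, *Proc. CONCUR*, 2021.

[10] A. P. Maitra, W. D. Sudderth, Subgame-perfect equilibria for stochastic games, *Math. Oper. Res.* 32 (2007), 711–722.

[11] R. Mayr, E. Munday, Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs, *Log. Methods Comput. Sci.* 19 (2023).

[12] J. Nash, Non-cooperative games, *Ann. of Math.* 54 (1951), 286–295.

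[13] D. Ornstein, On the existence of stationary optimal strategies, *Proc. Amer. Math. Soc.* 20 (1969), 563–569.

[14] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[15] P. Secchi, W. D. Sudderth, Stay-in-a-set games, *Internat. J. Game Theory* 30 (2002), 479–490.

[16] L. S. Shapley, Stochastic games, *Proc. Natl. Acad. Sci. USA* 39 (1953), 1095–1100.

[17] R. S. Simon, Value and perfection in stochastic games, *Israel J. Math.* 156 (2006), 285–309.

[18] X. Wen, X. Guo, X. Guo, Z. Zheng, Approximation and error bounds for zero-sum stopping games with probability criteria, arXiv:2611.20428.

[19] Z. Yin, Approximate equilibria in multiplayer Blackwell games, arXiv:2612.40161.
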